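# Worst-case message length of distributed hard thresholding for noise-free least squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—The asynchronous, broadcast and gossip hard thresholding algorithms (AHT, BHT, GHT) of Ravazzi, Fosson and Magli save bandwidth by exchanging only sparse estimates. We ask how many entries $s$ these estimates must keep to recover every $k$-sparse signal from noise-free linear measurements. The $N$ agents form a connected $d$-regular graph with spectral gap $\gamma$. Each local Hessian is at most $L$, and their average is at least $L/\kappa$.**

**For AHT with stepsize $\tau<1/(dL)$ and persistent selection, recovery from every initial condition holds if $s>\frac k4\kappa^2\big(\frac1{\tau L}+\frac1\gamma\big)^2$. On every such graph this bound is optimal up to the factor $1-24N/\sqrt\kappa$, so its constant is exact as $\kappa\to\infty$. For $k\ge2$ and $\kappa\ge160$, a second example traps the algorithms started at zero. On a ring, AHT then needs $s$ at least of order $k\kappa^2N^4$ at every stepsize in the above range, against $k\kappa^2$ for centralized hard thresholding. For GHT on a ring, with uniform selection and the best $\tau<1/(2L)$, the order $k\kappa^2N^2$ is necessary and sufficient for almost sure recovery. At that length, with $k$ and $\kappa$ fixed, recovery can take $e^{\Omega(\sqrt N)}$ steps.**

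***Index Terms*—Distributed optimization, hard thresholding, gossip algorithms, lower bounds, spectral gap.**

## I. Introduction

Agents that estimate a sparse signal together would like their messages to be as short as the signal. Ravazzi, Fosson and Magli [1] designed three algorithms with this property. In each of them, an agent averages its estimate with those it receives, takes a local gradient step, and keeps the largest entries. The analysis in [1] proves that AHT converges to a stationary point of a penalized problem, and it describes the fixed points of BHT and GHT. It does not decide when the limit is the signal. Indeed, in [1, Table III], AHT stops at a wrong point while BHT and GHT succeed.

In centralized optimization, the usual remedy is to keep $s>k$ entries. For condition number $\kappa$, the order $s\asymp k\kappa^2$ is necessary and sufficient [2], [3], [4]. In a network, $s$ is also the length of every message. The smallest safe $s$ therefore measures how much of the bandwidth saving survives when recovery must be guaranteed.

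We study this quantity for noise-free least squares on regular graphs, with a strongly convex average loss. For AHT in the stepsize range of [1], it is asymptotic to $k\Lambda^2/4$ as $\kappa\to\infty$, where

$$\Lambda:=\kappa\Big(\frac1{\tau L}+\frac1\gamma\Big).\tag{1}$$

Thus the network costs a factor of at least $1/\gamma^2$ at every stepsize in that range. For $k\ge2$ and $\kappa\ge160$, we also show that GHT on a ring recovers the signal almost surely with messages shorter by a factor of order $N^2$. In the worst case, this gain costs superpolynomially many steps.

The lower bounds share one mechanism. Each agent is blind, or almost blind, in one direction, and this direction turns slowly across the graph. The pooled problem has condition number at most $\kappa$. Yet the local errors can follow the blind directions with little disagreement between neighbors. The gradient steps on the missing entries are then too small to displace the wrong entries.

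Section II states the model, and Section III recalls the centralized theory. Section IV describes the algorithms and earlier work. Section V contains the results, with one proof deferred to the Appendix. Section VI applies them to standard topologies, and Section VII concludes.

We write $x^j$ for the entries of a vector, $x|_S$ for its restriction to $S$, and $\Sigma_s$ for the set of vectors with at most $s$ nonzero entries. Norms of vectors are Euclidean. Families $X=(x_v)_v$ carry the Frobenius norm and inner product. The vector $\mathbb 1_v$ is the indicator of agent $v$. The symbol $\asymp$ means equality up to absolute constant factors.

## II. Sparse least squares in multi-agent systems

Each agent $v\in\mathcal V$, with $|\mathcal V|=N\ge2$, holds $y_v=A_vx^\star$ and the loss $f_v(x)=\frac12\|y_v-A_vx\|^2$. With $H_v=A_v^TA_v$, we have $\nabla f_v(x)=H_v(x-x^\star)$. The error of an estimate $x_v$ is $e_v=x_v-x^\star$, and $E=(e_v)_v$. Two assumptions hold throughout.

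**Assumption 1.** The signal $x^\star\in\mathbb R^n$ lies in $\Sigma_k$, and

$$H_v\preceq LI\quad\text{for all }v,\qquad \frac1N\sum_vH_v\succeq\frac L\kappa I .$$

We call such data an *instance*. The dimension $n$ is unrestricted. A single agent may have very few measurements, but the pooled matrix has full column rank. Our lower bounds are therefore not caused by a lack of information.

**Assumption 2.** The graph $(\mathcal V,\mathcal E)$ is undirected and connected. Every neighborhood $\mathcal N_v$ contains $v$ and has $d$ elements.

Let $W_{vw}=1/d$ for $w\in\mathcal N_v$ and $W_{vw}=0$ otherwise, and put $\Delta=I-W$. We denote by $\gamma$ the smallest positive eigenvalue of $\Delta$, and by $D$ the diameter. The matrix $\Delta$ acts on families by $(\Delta E)_v=e_v-\sum_wW_{vw}e_w$.

## III. Hard thresholding with relaxed sparsity

The map $\sigma_s$ keeps the $s$ entries of largest magnitude, with ties broken by a fixed rule. We always take $s\ge k$ and write $\epsilon=\sqrt{k/s}$.

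Part (a) of the next lemma is due to Liu and Barber [3, Lemma 1]. Part (b) follows an argument of Foucart [5]. We include the short proofs.

**Lemma 1.** *Let $x=\sigma_s(z)$.*

*(a) If $y\in\Sigma_k$, then $\langle y-x,z-x\rangle\le\frac\epsilon2\|y-x\|^2$. Consequently $(1-\epsilon)\|x-y\|^2\le\|z-y\|^2$.*

*(b) If $y\in\Sigma_s$, then $\|x-y\|\le\sqrt3\,\|z-y\|$.*

*Proof.* We may assume $n>s$. Let $S$ be the set of kept indices, $J=\operatorname{supp}(y)\setminus S$ and $U=S\setminus\operatorname{supp}(y)$.

In (a), $|J|\le k$ and $|U|\ge s-k+|J|$, so $|J|\le\epsilon^2|U|$. Hence $\|z|_J\|\le\epsilon\|z|_U\|$, and

$$\langle y-x,z-x\rangle=\langle y|_J,z|_J\rangle\le\epsilon\,\|y|_J\|\,\|z|_U\|\le\tfrac\epsilon2\|y-x\|^2 .$$

Expanding $\|(z-x)-(y-x)\|^2$ gives the second claim.

In (b), $|J|\le|U|$. With $r=z-y$, we get $\|y|_J\|\le\|r|_J\|+\|z|_J\|\le\|r|_J\|+\|r|_U\|$. Therefore $\|x-y\|^2=\|r|_S\|^2+\|y|_J\|^2\le3\|r\|^2$. □

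At a fixed point of centralized iterative hard thresholding (IHT) on the average loss, part (a) gives $\frac{\tau L}\kappa\|e\|^2\le\frac\epsilon2\|e\|^2$. With $\tau\asymp1/L$, wrong fixed points thus disappear once $s$ exceeds a multiple of $k\kappa^2$. This is the benchmark for the distributed algorithms.

## IV. Distributed hard thresholding

### A. The algorithms

An updating agent $v$ computes

$$z_v=\sum_wc_wx_w-\tau\nabla f_v(x_v),\qquad x_v^+=\sigma_s(z_v),\tag{2}$$

while the other agents keep their estimates. The algorithms differ in who updates and in the weights $c$.

- **AHT.** An agent $v$ is selected and updates with $c_w=W_{vw}$.
- **GHT.** An ordered pair $(v,w)\in\mathcal E$ is selected, and $v$ updates with $c=\frac12(\mathbb 1_v+\mathbb 1_w)$. We call $w$ the partner of $v$.
- **BHT.** An agent $w$ is selected, and all $v\in\mathcal N_w$ simultaneously make the GHT update with partner $w$.

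The algorithms in [1] have $s=k$ and $X(0)=0$. We allow any $X(0)\in\Sigma_s^N$. A message consists of $s$ values and their positions.

### B. Selection models

A selection sequence for AHT is *persistent* if, for some $T$, infinitely many intervals $[t,t+T)$ contain an update of every agent. This includes the uniformly persistent model of [1]. It also holds almost surely for i.i.d. selections with positive probabilities.

Selection is *uniform* if the choices are independent and uniformly distributed. In that case each agent updates with probability $q=1/N$ in GHT and $q=d/N$ in BHT. Given that $v$ updates, its partner is $w$ with probability $W_{vw}$.

### C. Relation to prior literature

The closest results concern centralized IHT. Jain, Tewari and Kar [2] proved that sparsity of order $k\kappa^2$ suffices. Liu and Barber [3] found the exact condition for competing in objective value with $k$-sparse vectors. Their lower bound, like that of Axiotis and Sviridenko [4], exhibits a bad fixed point. Theorems 1 and 2 follow that plan. The new task is to realize the factor $1/\gamma$ on every regular graph, with one signal common to all agents. Theorems 3 and 4 control whole trajectories from zero.

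Existing distributed guarantees use additional resources or hypotheses. Patterson, Eldar and Keidar [6] transmit dense gradients. The analyses in [7], [8] rest on restricted isometry or curvature conditions on the local losses, and [9] uses a central server. The recent decentralized IHT of Yang, Shi and Zhu [10] exchanges dense gradient trackers and requires fast mixing or repeated consensus rounds. The $\ell_1$ methods in [11], [12] put no cap on message length.

Lower bounds such as [13], [14] concern the time needed by broad classes of methods. We ask instead at which message length the algorithms of [1] stop finding the signal. We know of no earlier lower bound on the sparsity level of hard thresholding that depends on the graph.

## V. Theoretical results

### A. The threshold of AHT

Define $(QE)_v=(\Delta E)_v+\tau H_ve_v$. In AHT we have $x_v-z_v=(QE)_v$. It is known that a consensus penalty makes such forms positive definite [15], but we need a precise constant.

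**Lemma 2.** *For every $E$, $\langle E,QE\rangle\ge\|E\|^2/\Lambda$.*

*Proof.* Put $a=\gamma-1/\Lambda>0$ and $B_v=aI+\tau H_v$. Since $B_v\preceq(\gamma+\tau L)I$, we have $B_v^{-1}\preceq\frac1a\big(I-\frac{\tau H_v}{\gamma+\tau L}\big)$. Averaging gives

$$\frac1N\sum_vB_v^{-1}\preceq\frac1a\Big(1-\frac1{\gamma\Lambda}\Big)I=\frac1\gamma I .$$

Let $\bar e$ be the mean of the $e_v$. Summing the inequalities $e_v^TB_ve_v\ge2\gamma\langle e_v,\bar e\rangle-\gamma^2\bar e^TB_v^{-1}\bar e$ yields $\sum_ve_v^TB_ve_v\ge\gamma N\|\bar e\|^2$. Since $\langle E,\Delta E\rangle\ge\gamma(\|E\|^2-N\|\bar e\|^2)$, we conclude that

$$\langle E,QE\rangle-\|E\|^2/\Lambda\ge\sum_ve_v^TB_ve_v-\gamma N\|\bar e\|^2\ge0.\qquad\square$$

**Theorem 1.** *Let $\tau<1/(dL)$ and $s>k\Lambda^2/4$. For every instance, every initial condition and every persistent selection, AHT satisfies $x_v(t)\to x^\star$ for all $v$.*

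*Proof.* We first repeat the descent argument of [1, Lemma 3]. As a function of $x_v$, the potential $F=\frac12\langle E,QE\rangle$ has gradient $x_v-z_v$ and Hessian at most $(1-\frac1d+\tau L)I$. Since $x_v\in\Sigma_s$, we have $\|x_v^+-z_v\|\le\|x_v-z_v\|$, that is,

$$\langle x_v-z_v,x_v^+-x_v\rangle\le-\tfrac12\|x_v^+-x_v\|^2 .$$

Each update therefore lowers $F$ by at least $\frac12(\frac1d-\tau L)\|x_v^+-x_v\|^2$. The increments tend to zero, and the trajectory is bounded by Lemma 2.

Choose intervals $[t_i,t_i+T)$ in which all agents update, with $t_i\to\infty$ and $E(t_i)\to E$. Apply Lemma 1(a), with $y=x^\star$, to an update of $v$ in each interval. In the limit,

$$\langle e_v,(QE)_v\rangle\le\tfrac\epsilon2\|e_v\|^2\quad\text{for all }v.$$

Summing over $v$ and using Lemma 2 gives $E=0$, because $\epsilon/2<1/\Lambda$. Since $F$ is nonincreasing, it tends to zero, and so does $E(t)$. □

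**Theorem 2.** *Fix any graph as in Assumption 2. Let $\tau<1/(dL)$, $\kappa>(24N)^2$ and*

$$\max\{k,2\}\le s\le\Big(1-\frac{24N}{\sqrt\kappa}\Big)\frac{k\Lambda^2}4 .$$

*There are an instance with $n=s+k$ and a nonempty relatively open set of initial conditions in $\Sigma_s^N$ with the following property. For every selection sequence, all AHT estimates vanish on $\operatorname{supp}(x^\star)$ at all times. Every $H_v$ in this instance is positive definite.*

*Proof.* Put

$$b=\tau L,\qquad \nu=\frac\kappa\Lambda=\frac{b\gamma}{b+\gamma},\qquad\delta=\frac{4N}{\sqrt\kappa}<\frac16,$$

$$\omega^2=\frac{2(1+\delta)}\kappa\le\frac{\delta^2}{4N^2},\qquad \ell=(1+\delta)\nu\omega^2=\frac{2(1+\delta)^2}\Lambda .$$

*1) The fixed point.* Choose $\phi\in\mathbb R^{\mathcal V}$ with $\Delta\phi=\gamma\phi$ and $\sum_v\phi_v^2=N$. The vector $(1-\phi_v^2)_v$ has sum zero and norm at most $N$. Let $\psi$ be the zero-sum solution of

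$$(\Delta\psi)_v=\nu\omega^2(1-\phi_v^2).\tag{3}$$

This correction will spread the cost of disagreement evenly over the agents, even when $\phi$ is concentrated on a few of them. Set $\zeta=\psi+\Delta\psi/b$. Since $\nu\le\min\{b,\gamma\}$,

$$|(\Delta\psi)_v|\le\nu\omega^2N,\qquad|\psi_v|\le\omega^2N,\qquad|\zeta_v|\le2\omega^2N .$$

Split the coordinates into sets $J$ and $R$ of sizes $k$ and $s$. Let $x^\star$ equal $1/\sqrt k$ on $J$ and zero on $R$. Let $u_0$ equal $1/\sqrt s$ on $R$ and zero on $J$. Let $u_1$ be a unit vector supported in $R$ with $\lfloor s/2\rfloor$ positive and $\lfloor s/2\rfloor$ negative entries of equal magnitude. Then $u_1\perp u_0$, and the entries of $u_1$ are at most $\sqrt{2/s}$ in magnitude. Define

$$x_v^\circ=(1+\psi_v)u_0+\tfrac\nu\gamma\,\omega\phi_vu_1,\qquad g_v=-\ell x^\star-(\Delta X^\circ)_v .$$

We will arrange that $\tau\nabla f_v(x_v^\circ)=g_v$. At $X^\circ$, formula (2) then gives $z_v^\circ=x_v^\circ+\ell x^\star$.

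*2) The local matrices.* Let $e_v=x_v^\circ-x^\star$. Since $\nu/\gamma+\nu/b=1$,

$$r_v:=e_v-g_v/b=-(1-\ell/b)x^\star+(1+\zeta_v)u_0+\omega\phi_vu_1 .$$

By (3),

$$\langle r_v,g_v\rangle=\ell-\nu\omega^2-\frac{\ell^2}b-\zeta_v(\Delta\psi)_v\ge\nu\omega^2\big(\delta-4\omega^2-2\omega^2N^2\big)>0 .$$

Hence $\langle r_v,e_v\rangle>\|r_v\|^2$. The matrix

$$H_v=L\Big(I-\frac{r_vr_v^T}{\langle r_v,e_v\rangle}\Big)$$

therefore satisfies $0\prec H_v\preceq LI$ and $\tau H_ve_v=b(e_v-r_v)=g_v$. Take $A_v=H_v^{1/2}$.

*3) The condition number.* The matrix $P=\frac1N\sum_vr_vr_v^T/\|r_v\|^2$ is positive semidefinite with trace one. If $\lambda_1\ge\lambda_2$ are its two largest eigenvalues, then

$$\frac1N\sum_vH_v\succeq L(I-P)\succeq L(1-\lambda_1)I\succeq L\lambda_2I .$$

We have $\|r_v\|^2\le1+(1+2\omega^2N)^2+\omega^2N\le2(1+\delta)$. Because $\sum_v\phi_v=0$, the compression of $\frac1N\sum_vr_vr_v^T$ to the span of $x^\star$ and $u_1$ is $\operatorname{diag}((1-\ell/b)^2,\omega^2)$. This is at least $\omega^2I$, since $\ell/b\le2\omega^2$. The min-max principle gives $\lambda_2\ge\omega^2/(2+2\delta)=1/\kappa$. So Assumption 1 holds.

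*4) Thresholding and stability.* The entries of $z_v^\circ$ on $R$ are at least

$$\frac{1-\omega^2N-\omega\sqrt{2N}}{\sqrt s}>\frac{1-\delta}{\sqrt s}.$$

Its entries on $J$ equal $\ell/\sqrt k$. The hypothesis on $s$ and the inequality $1-6\delta\le(1-\delta)^6$ give

$$\frac\ell{\sqrt k}\le\frac{(1+\delta)^2\sqrt{1-6\delta}}{\sqrt s}\le\frac{1-\delta}{\sqrt s}.$$

Choose $\rho>0$ smaller than half the gap between the two groups of entries, for all $v$. Suppose $X\in\Sigma_s^N$ and $\max_v\|x_v-x_v^\circ\|<\rho$. Then every $x_v$ has support $R$. Since $0\preceq\frac1dI-\tau H_v\preceq\frac1dI$, formula (2) gives $\|z_v-z_v^\circ\|<\rho$. Thus $\sigma_s$ keeps exactly $R$, and $\|x_v^+-x_v^\circ\|<\rho$. This neighborhood is invariant under every update. □

### B. Failure from the zero initial condition

The next example needs only a constant condition number, and it applies to all three algorithms as initialized in [1].

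**Definition 1.** A *phase map* is a vector $\chi\in\mathbb C^{\mathcal V}$ with $|\chi_v|=1$ for all $v$ and $\sum_v\chi_v=0$. Its *slope* is $\eta=\max_{(v,w)\in\mathcal E}|\chi_v-\chi_w|$.

On a Cayley graph of an abelian group, the characters form an eigenbasis of $W$, so some phase map satisfies $\Delta\chi=\gamma\chi$. This covers rings, tori, hypercubes and complete graphs.

**Theorem 3.** *Let $k\ge2$, $s\ge\max\{k,4\}$ and $\kappa\ge160$. Fix a phase map $\chi$ and put*

$$\vartheta=\frac\kappa{40}\sqrt{\frac{k-1}s}.$$

*There is an instance with $n=s+k-1$, independent of $\tau$, with the following property. Suppose that $X(0)=0$ and that one of these cases holds:*

*(a) the algorithm is BHT or GHT, $\tau L\le2$, and $\min\{\tau L,\ 16\eta^2/(\tau L)\}<\vartheta$;*

*(b) the algorithm is AHT, $\tau L\le4/d$, $\Delta\chi=\gamma\chi$, and $\min\{\tau L,\ 2\gamma\}<\vartheta$.*

*Then, for every selection sequence, all estimates vanish at all times on a fixed set $J$ of $k-1$ indices in $\operatorname{supp}(x^\star)$. Moreover, $\|x_v(t)-x^\star\|\ge0.4\|x^\star\|$ for all $v$ and $t$.*

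For $k=2$, the algorithms thus fail although they discard only one of the $n$ entries.

*The instance.* Let $R=\{0,\dots,s-1\}$, let $J$ contain the other $k-1$ coordinates, and now put $\omega^2=20/\kappa\le1/8$. Let

$$x^\star|_R=o:=(2+\omega^2,0,\dots,0),\qquad x^\star|_J=h:=\frac{(1,\dots,1)}{\sqrt{k-1}} .$$

Define $\Gamma_v\in\mathbb R^R$ by $\Gamma_v^0=-1$ and

$$\Gamma_v^j=\frac{1+\sqrt2\,\omega\operatorname{Re}\big(\chi_ve^{2\pi\mathrm ij/(s-1)}\big)}{\sqrt{s-1}},\qquad1\le j\le s-1 .$$

Since $s-1\ge3$, we have $\langle\Gamma_u,\Gamma_v\rangle=2+\omega^2\operatorname{Re}(\chi_u\bar\chi_v)$. Consequently

$$\langle\Gamma_v,\Gamma_v+o\rangle=0,\qquad\langle\Gamma_v,\Gamma_v-\Gamma_u\rangle=\tfrac{\omega^2}2|\chi_u-\chi_v|^2.\tag{4}$$

Every entry of $\Gamma_v+o$ is at least $1/(2\sqrt s)$. For $e\in\mathbb R^n$, write $\xi=\langle h,e|_J\rangle$ and define

$$A_ve=\frac{\sqrt L}2\big(e|_R+\xi\Gamma_v,\ \ e|_J-\xi h\big).$$

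Since $1+\|\Gamma_v\|^2\le4$, we have $H_v\preceq LI$. The mean $\bar\Gamma$ of the $\Gamma_v$ satisfies $\|\bar\Gamma\|^2=2$. Hence $\|e|_R\|^2+\xi^2\le2\|e|_R+\xi\bar\Gamma\|^2+5\xi^2$, and

$$\frac1N\sum_v\|e|_R+\xi\Gamma_v\|^2=\|e|_R+\xi\bar\Gamma\|^2+\omega^2\xi^2\ge\frac{\omega^2}5\big(\|e|_R\|^2+\xi^2\big).$$

The average Hessian is therefore at least $L\omega^2/20=L/\kappa$, as Assumption 1 requires.

To follow the trajectory, put $\beta=\tau L/4$ and attach a vector $p_v\in\mathbb R^{\mathcal V}$ to each agent. It starts at zero. Whenever $v$ updates with weights $c$, it becomes

$$p_v^+=\sum_wc_wp_w-\beta p_v+\beta\mathbb 1_v.\tag{5}$$

This recursion depends only on the selections. Set

$$m_v=\sum_up_v^u,\qquad M_v=\sum_up_v^u|\chi_u-\chi_v|^2 .$$

In both cases of Theorem 3 we have $\beta\le c_v$. Hence $p_v\ge0$ and $m_v\le1$, and $m_v\ge\beta$ once $v$ has updated.

**Lemma 3.** *Let $X(0)=0$, with $\beta\le1/2$ for BHT and GHT, or $\beta\le1/d$ for AHT. Suppose that at every time $t<T$, each agent satisfies $m_v=0$ or $\beta M_v<\vartheta m_v$. Then $x_v(t)|_J=0$ for all $v$ and all $t\le T$.*

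*Proof.* We first check that $m_v^+\ge m_v/2$. For BHT and GHT, $m_v^+\ge(\frac12-\beta)m_v+\beta\ge m_v/2$. For AHT, the right side of (5) is a fixed, entrywise nondecreasing function of $(p_w)_w$. Initially it dominates $p_v$ for every $v$, and each update preserves this property. So $p_v$ is nondecreasing in time.

We now prove by induction that

$$x_v|_R=\sum_up_v^u(\Gamma_u+o),\qquad x_v|_J=0 .$$

In such a state, $\xi=-1$ and

$$\Gamma_v-e_v|_R=\sum_up_v^u(\Gamma_v-\Gamma_u)+(1-m_v)(\Gamma_v+o).$$

From (2), (4) and (5) we obtain

$$z_v|_R=\sum_wc_wx_w|_R+\beta(\Gamma_v-e_v|_R)=\sum_u(p_v^+)^u(\Gamma_u+o),$$

$$z_v|_J=\beta\langle\Gamma_v,\Gamma_v-e_v|_R\rangle h=\tfrac12\beta\omega^2M_vh .$$

The entries on $R$ are at least $m_v^+/(2\sqrt s)>0$. They strictly exceed the entries on $J$ when $\beta M_v<2\vartheta m_v^+$, which follows from the hypothesis. So $\sigma_s$ keeps exactly $R$. □

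*Proof of Theorem 3.* We bound $\beta M_v$ in three ways. First, $|\chi_u-\chi_v|\le2$ gives $\beta M_v\le\tau L\,m_v$.

Second, we claim that $M_v\le\varrho^2m_v$ at all times, where $\varrho=2\eta/\beta$. Suppose this holds before an update. Minkowski's inequality gives $\sum_up_w^u|\chi_u-\chi_v|^2\le(\varrho+\eta)^2m_w$ for $w\in\mathcal N_v$. Therefore

$$M_v^+\le(\varrho+\eta)^2(m_v^+-\beta)\le\varrho^2(1+\beta/2)^2(1-\beta)\,m_v^+\le\varrho^2m_v^+ .$$

Since $\beta\varrho^2=16\eta^2/(\tau L)$, Lemma 3 now applies in case (a).

Third, AHT preserves the entrywise inequalities

$$(\Delta+\beta I)p_v\le\beta\mathbb 1_v.\tag{6}$$

They hold initially. If they hold before an update, then (5) and the symmetry of $W$ give

$$(\Delta+\beta I)p_v^+\le\beta(W-\beta I)\mathbb 1_v+\beta(\Delta+\beta I)\mathbb 1_v=\beta\mathbb 1_v .$$

Take the inner product of (6) with the nonnegative vector $g^u=|\chi_u-\chi_v|^2$, which vanishes at $v$. This gives $\beta M_v\le-\langle\Delta g,p_v\rangle$. If $\Delta\chi=\gamma\chi$, then $-(\Delta g)^u=2\gamma\operatorname{Re}(\chi_u\bar\chi_v)\le2\gamma$. Hence $\beta M_v\le2\gamma m_v$, and Lemma 3 applies in case (b).

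Finally, $\|x_v-x^\star\|\ge\|h\|=1$, while $\|x^\star\|^2\le1+(17/8)^2<6.25$. □

### C. Number of steps for BHT and GHT

Theorem 3(a) must withstand every selection sequence. Typical sequences keep the same instance trapped for a long time, even with much longer messages.

**Theorem 4.** *On the ring with $N\ge3$, take the instance of Theorem 3 with $\chi_v=e^{2\pi\mathrm iv/N}$. Run BHT or GHT from zero, with uniform selection and any $\tau\le2/L$. The probability that some estimate has a nonzero entry on $J$ by time $T$ is at most*

$$4N\sqrt s\;T\exp\bigg(-\frac1{40}\Big(\frac{(k-1)\kappa^2N^4}s\Big)^{1/4}\bigg).$$

*Proof.* If $\tau L<\vartheta$, the probability is zero by Theorem 3. Otherwise $1/\beta\le4/\vartheta\le\sqrt s$.

Lift $p_v$ to a finitely supported vector $\tilde p_v$ indexed by $\mathbb Z$. It starts at zero. When $v$ updates with partner $v+a$, where $a\in\{0,\pm1\}$, set

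$$(\tilde p_v^+)^j=(\tfrac12-\beta)\tilde p_v^j+\tfrac12\tilde p_{v+a}^{\,j-a}+\beta\,\mathbf 1_{\{j=0\}} .$$

Then $p_v^u$ is the sum of $\tilde p_v^j$ over $j\equiv u-v\pmod N$. In particular, $M_v\le(2\pi/N)^2\sum_j\tilde p_v^jj^2$.

For either sign, $\mathbb E\sum_j\tilde p_v^je^{\pm\sqrt\beta j}\le2$ for all $v$ at all times. This follows by induction. The selection is independent of the past and $a$ is symmetric, so the expectation given that $v$ updates is at most

$$2(\tfrac12-\beta)+\cosh\sqrt\beta+\beta\le2 .$$

Thus $\Psi_v=\sum_j\tilde p_v^j\cosh(\sqrt\beta j)$ has expectation at most $2$.

Suppose $m_v>0$ and $\beta M_v\ge\vartheta m_v$. The function $x\mapsto\cosh\sqrt x$ is convex and increasing, so Jensen's inequality gives

$$\Psi_v\ge m_v\cosh\frac{N\sqrt\vartheta}{2\pi}\ge\frac\beta2\exp\frac{N\sqrt\vartheta}{2\pi}.$$

By Markov's inequality, this event has probability at most $4\sqrt s\exp(-N\sqrt\vartheta/(2\pi))$. Sum over the agents and the times $t<T$, apply Lemma 3, and use $2\pi\sqrt{40}<40$. □

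### D. Recovery by BHT and GHT

The following bounds will show that Theorems 3(a) and 4 are essentially tight for GHT on a ring. Put

$$\Theta=\frac{\kappa\,(1+23\tau LD)^2}{\tau L}.$$

**Theorem 5.** *Let $\tau<1/(2L)$ and let selection be uniform. For every instance and every initial condition, the following hold.*

*(a) If $s\ge64k\Lambda^2$, then BHT and GHT satisfy $\mathbb E\|E(t)\|^2\le\big(1-\frac q{8\Lambda}\big)^t\|E(0)\|^2$.*

*(b) If $s\ge100k\Theta^2$, then GHT satisfies $x_v(t)\to x^\star$ almost surely for all $v$.*

*Proof of (a).* When $v$ updates with partner $w$, we have $z_v-x^\star=Z_{vw}(E):=\frac12(e_v+e_w)-\tau H_ve_v$. Using $\|a+b\|^2\le\frac32\|a\|^2+3\|b\|^2$, we get

$$\|Z_{vw}(E)\|^2\le\|e_v\|^2-\langle e_v,e_v-e_w\rangle+\tfrac38\|e_v-e_w\|^2-(2-3\tau L)\tau e_v^TH_ve_v .$$

Sum with weights $W_{vw}$, using $\sum_{v,w}W_{vw}\|e_v-e_w\|^2=2\langle E,\Delta E\rangle$ and Lemma 2:

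$$\sum_{v,w}W_{vw}\|Z_{vw}(E)\|^2\le\|E\|^2-\tfrac14\langle E,QE\rangle\le\Big(1-\frac1{4\Lambda}\Big)\|E\|^2.\tag{7}$$

By Lemma 1(a), thresholding multiplies each squared error by at most $1/(1-\epsilon)$, where $\epsilon\le1/(8\Lambda)$. The conditional expectation of the next $\|E\|^2$ is therefore at most $(1-q)\|E\|^2+q(1-\frac1{8\Lambda})\|E\|^2$. □

Part (b) is proved in the Appendix.

## VI. Examples

Let $k\ge2$ and $\kappa\ge160$, and let selection be uniform. Define the *threshold* of an algorithm as the least $s_0\ge k$ such that, for all $s\ge s_0$, every instance is recovered almost surely from $X(0)=0$.

On an abelian Cayley graph, Theorems 1 and 3(b) show that the threshold of AHT is $\asymp k\Lambda^2$ for each $\tau<1/(dL)$. Its infimum over this range is $\asymp k\kappa^2(d+1/\gamma)^2$. Poor mixing and high degree are both expensive.

On a ring or a square two-dimensional torus, a character has slope $\eta\asymp1/D$. Theorems 3(a) and 5(b) then show that, for each $\tau<1/(2L)$, the threshold of GHT is

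$$\asymp k\kappa^2\Big(\frac1{\tau L}+\tau LD^2\Big)^2 .$$

The same holds on the complete graph, where $D=1$. The best stepsize has order $1/(LD)$. On a ring this agrees in order with the choice made in the experiments of [1, Section VI-A].

**Table I.** Order of the threshold divided by $k\kappa^2$, at the best stepsize in the stated range.

| Topology | AHT, $\tau<1/(dL)$ | GHT, $\tau<1/(2L)$ |
|---|---|---|
| Ring | $N^4$ | $N^2$ |
| Square two-dimensional torus | $N^2$ | $N$ |
| Complete graph | $N^2$ | $1$ |

On a ring, the advantage of GHT depends on rare selection sequences. Fix $k$ and $\kappa$, and take $\tau=1/(NL)$ and $s=\lceil100k\Theta^2\rceil$. GHT recovers every instance almost surely. Yet Theorem 4 gives an instance on which it needs $e^{\Omega(\sqrt N)}$ steps, with probability tending to one.

More generally, for any $\tau\le2/L$, Theorem 4 shows that BHT and GHT need $s=\Omega(N^4/\log^4N)$ to reach relative error below $0.4$ on every instance in polynomially many steps, with constant probability. By Theorem 5(a), $s=O(N^4)$ suffices with $\tau=1/(4L)$.

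## VII. Concluding remarks

The guarantees in [1] cannot be strengthened to worst-case recovery with a message length independent of the network, even for noise-free least squares with constant condition number. On a ring, for $k\ge2$ and $\kappa\ge160$, AHT can be forced to send almost the whole vector in dimensions up to order $k\kappa^2N^4$.

Our lower bounds concern designed matrices, a common constant stepsize, and hard thresholding. The last restriction matters. Liu and Barber [3] give a shrinkage operator for which the first inequality of Lemma 1(a) holds with $k/(s+k)$ in place of $\epsilon/2$. With that operator, Lemma 2 excludes wrong fixed points of AHT as soon as $s\ge k\Lambda$. We have not analyzed the convergence of this variant. We also leave open the almost sure threshold of BHT on a ring, and the threshold of AHT on general regular graphs when $\kappa$ is small compared with $N^2$.

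## Appendix

We prove Theorem 5(b). Suitable selections make GHT pass one estimate along a walk, as incremental methods do [16]. We show that a walk of at most $3D$ edges reduces its error. A standard combination of reachability and recurrence [17] then gives almost sure convergence.

**Lemma 4.** *Let $\tau<1/(2L)$ and let $v\ne w$ be neighbors. For all $B,\delta>0$ there is $K$ with the following property. From any $X\in\Sigma_s^N$ with $\|X\|\le B$, selecting $(v,w)$ a suitable number of times, at most $K$, leads to a state in which*

$$(1-3\epsilon)\|e_v\|^2+4\tau\|A_ve_v\|^2\le\|e_w\|^2+\delta,\tag{8}$$

$$\|e_v-e_w\|\le13\tau\sqrt L\,\|A_ve_v\|+\delta.\tag{9}$$

*Proof.* The estimate $x_w$ does not change. Agent $v$ performs IHT with unit step on $G(x)=\tau f_v(x)+\frac14\|x-x_w\|^2$, whose Hessian is at most $(\frac12+\tau L)I$. As in Theorem 1, each step lowers $G\ge0$ by at least $\frac12(\frac12-\tau L)$ times the squared increment. For any $\delta'>0$, an increment of norm at most $\delta'$ therefore occurs within a number of steps that is bounded uniformly over $\|X\|\le B$.

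Stop just after that step. Then $x_v=\sigma_s(z)$, where

$$z=\tfrac12(x_v+x_w)-\tau H_ve_v+r,\qquad\|r\|\le\delta'/2 .$$

Lemma 1(a) gives

$$\tfrac12\langle e_v,e_v-e_w\rangle+\tau\|A_ve_v\|^2\le\tfrac\epsilon2\|e_v\|^2+\langle e_v,r\rangle .$$

We have $2\langle e_v,e_v-e_w\rangle\ge\|e_v\|^2-\|e_w\|^2$ and $4\langle e_v,r\rangle\le\epsilon\|e_v\|^2+\delta'^2/\epsilon$. This proves (8) when $\delta'^2\le\epsilon\delta$.

Lemma 1(b), with $y=x_w$, gives

$$\|e_v-e_w\|\le\sqrt3\Big(\tfrac12\|e_v-e_w\|+\tau\sqrt L\|A_ve_v\|+\tfrac12\delta'\Big).$$

Since $\sqrt3/(1-\sqrt3/2)<13$, this proves (9) when $\delta'\le\delta/7$. □

We call such a block of selections a *hop* from $w$ to $v$. One update increases $\max_u\|x_u\|$ by at most $\|x^\star\|$. Hence, for fixed $\delta$, a bounded number of consecutive hops from a bounded set of states uses a bounded number of selections.

*Proof of Theorem 5(b).* Note that $\epsilon\le1/(10\Theta)$ and $\Theta\ge92D$. Let $\delta\le1$. Below, $C$ denotes constants independent of $\delta$ and of the state.

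*1) Contraction along a walk.* Start at an agent $v_0$ with error $e^{(0)}$. By Assumption 1, some agent $u$ has $\|A_ue^{(0)}\|^2\ge\frac L\kappa\|e^{(0)}\|^2$. Hop along a shortest path to $u$, and then hop $D$ times to a neighbor and back. This gives a walk $v_0,\dots,v_T$ with $T\le3D$ and at least $D$ arrivals at $u$. Let $e^{(i)}$ be the error of $v_i$ just after hop $i$, and put

$$\mathcal R=\sum_{i=1}^T\|A_{v_i}e^{(i)}\|^2 .$$

By (9) and the Cauchy–Schwarz inequality, $\|e^{(i)}-e^{(0)}\|\le13\tau\sqrt{3DL\mathcal R}+3D\delta$ for all $i$. At some arrival at $u$ we have $\|A_ue^{(i)}\|^2\le\mathcal R/D$. Since $13\sqrt3<23$,

$$\sqrt{L/\kappa}\,\|e^{(0)}\|\le(1+23\tau LD)\sqrt{\mathcal R/D}+C\delta .$$

Squaring gives

$$4\tau\mathcal R\ge\frac{2D}\Theta\|e^{(0)}\|^2-C\delta.\tag{10}$$

Multiply (8) for hop $i$ by $(1-3\epsilon)^{i-1}$ and sum over $i$. Since $(1-3\epsilon)^T\ge1-9\epsilon D$,

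$$(1-9\epsilon D)\big(\|e^{(T)}\|^2+4\tau\mathcal R\big)\le\|e^{(0)}\|^2+3D\delta .$$

Our bounds on $\epsilon$ and $\Theta$ give $(1-9\epsilon D)^{-1}\le1+D/\Theta$. Together with (10), this yields

$$\|e^{(T)}\|^2\le(1-D/\Theta)\|e^{(0)}\|^2+C\delta .$$

*2) Reachability.* Fix $B,\rho>0$ and suppose $\|X\|\le B$. Repeat step 1, each time from the end of the previous walk. With enough repetitions and small enough $\delta$, the error of the last agent is as small as desired, uniformly in $X$. Then hop outward along a spanning tree rooted at that agent. By (8), each child satisfies $\|e_v\|^2\le2(\|e_w\|^2+\delta)$, where $w$ is its parent.

Thus there is $K'$ such that, from every state with $\|X\|\le B$, some sequence of at most $K'$ selections reaches

$$\mathcal B_\rho=\{X:\ \max_v\|e_v\|\le\rho\}.$$

That sequence has probability at least $(Nd)^{-K'}$.

*3) Recurrence.* We have $z_v=Z_{vw}(X)+\tau H_vx^\star$ and $\|\sigma_s(z_v)\|\le\|z_v\|$. Hence

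$$\|x_v^+\|^2\le\Big(1+\frac1{8\Lambda}\Big)\|Z_{vw}(X)\|^2+C .$$

Inequality (7) holds for every family of vectors. Applying it to $X$ gives

$$\mathbb E\|X(t+1)\|^2\le\Big(1-\frac q{8\Lambda}\Big)\mathbb E\|X(t)\|^2+C .$$

By Fatou's lemma, $\liminf_t\|X(t)\|<\infty$ almost surely. By step 2, the conditional probability of ever reaching $\mathcal B_\rho$, given the history up to time $t$, almost surely has a positive upper limit. Lévy's zero-one law shows that $\mathcal B_\rho$ is reached almost surely.

*4) Invariance.* Let $\rho$ be less than half the smallest nonzero magnitude in $x^\star$. In $\mathcal B_\rho$ we have $\|z_v-x^\star\|\le\rho$, because $0\preceq\frac12I-\tau H_v\preceq\frac12I$. Thus $\sigma_s$ keeps all of $\operatorname{supp}(x^\star)$, and $\|x_v^+-x^\star\|\le\rho$. So $\mathcal B_\rho$ is invariant. Taking a sequence $\rho\to0$ completes the proof. □
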